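\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Gain Threshold for Global Convergence of a\\ Backstepping Observer for the Quasilinear Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer tuned for a linear model is usually guaranteed to work on a nonlinear plant only if both the nonlinearity and the initial error are small. Belhadjoudja and Morris gave a guarantee of this kind for the unforced one-dimensional quasilinear heat equation with insulated ends and a boundary measurement. Their observer uses the backstepping gains computed for a constant diffusivity $a$ and a decay rate $\sigma$, and they asked whether it converges globally. We answer this question. The estimation error tends to zero for every positive $\mathscr C^2$ diffusivity and all regular, compatible initial data if and only if $\sigma/a\le\lambda^*$, where $\lambda^*\approx11.504$ is the positive solution of $\sinh(\sqrt\lambda)/\sqrt\lambda=3/2+\lambda/4$. Up to the threshold, convergence is exponential in $H^1$, however far the diffusivity is from $a$. The overshoot constant is uniform over bounded sets of initial errors and, at a possibly smaller rate, over all initial errors if the diffusivity is bounded above and away from zero. Beyond the threshold, we construct a diffusivity for which the error oscillates forever. We also determine the optimal local decay rate for all gains. Local exponential stability holds for every $\sigma>0$ if and only if the diffusivity at the mean of the state is at most $r^*a$, with an explicit $r^*\approx8.367$. The main tool is a Lyapunov functional formed from the total variation of a spatial average of the estimate.
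\end{abstract}

\section{Introduction}

Diffusion at a speed that depends on the diffusing quantity occurs in hot plasmas \cite{ZR}, as well as in porous media and population dynamics \cite{Vaz}. Sensors can often be placed only on the boundary, so the interior state has to be reconstructed. We study this reconstruction problem on an interval with insulated ends, one of which carries the sensor.

Boundary stabilization of quasilinear diffusion is treated in \cite{BMWK,LMP}. For estimation, Belhadjoudja and Morris \cite{BM1} inserted into a copy of the nonlinear plant the gains that Smyshlyaev and Krstic \cite{SK} designed for a constant diffusivity $a$ and a decay rate $\sigma$. The main theorem of \cite{BM1} gives exponential stability in $H^1$ on an explicit ball of initial errors, provided that the true diffusivity $\alpha$ stays close to $a$. The tolerated mismatch tends to zero as $\sigma$ grows. The same authors later proposed a different observer, with a nonlinear boundary injection, and proved its global exponential stability in $L^1$ when $\inf\alpha>0$ \cite{BM2}. That theorem gives no pointwise control of the error, and its rate stays below $(\pi^2/4)\inf\alpha$ for every gain.

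The simulations in \cite{BM1} led its authors to ask whether their backstepping observer converges globally, and to suspect that their restriction on $\sigma$ is conservative. The first question cannot be decided by viewing $\alpha-a$ as a small perturbation, since a large initial error takes the estimate to states where $\alpha$ is unrelated to $a$. Frequency criteria, such as the Popov-type criterion used in \cite{GM} for a thermostat model, rely on the diffusion being linear.

In this paper we keep the unforced plant and the observer of \cite{BM1}, and prove three results for classical solutions. First, if $\sigma/a\le\lambda^*\approx11.504$, then every initial error decays exponentially in $H^1$, for every positive $\alpha$ of class $\mathscr C^2$ (Theorem~\ref{th:global}). The overshoot constant may depend on the size of the initial error. If $\alpha$ is bounded above and away from zero, one overshoot constant and one rate serve for all initial errors. Second, $\lambda^*$ cannot be increased: for each larger ratio, some smooth diffusivity produces a persistent oscillation of the error (Theorem~\ref{th:sharp}). Third, for arbitrary gains, we identify the optimal local decay rate (Theorem~\ref{th:local}). If the diffusivity at the mean of the state is below $r^*a$, where $r^*\approx8.367$, this rate is positive for all $\sigma$ and tends to infinity with $\sigma$. Above $r^*a$, large values of $\sigma$ destroy local exponential stability.

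Our starting point is the classical principle that a one-dimensional parabolic equation creates no total variation beyond that of its data; see Sattinger \cite{Sat}. The distributed injection does create variation, while the loop closed at the sensor removes some. We compare these two effects for the average of the estimate between a point $x$ and the sensor. With this choice, the comparison gives the exact threshold.

\section{Notation}

The norms $|\cdot|_{L^1}$, $|\cdot|_{L^2}$ and $|\cdot|_\infty$ and the $L^2$ inner product $\langle\cdot,\cdot\rangle$ refer to $x\in[0,1]$. We set $|u|_{H^1}^2:=|u|_{L^2}^2+|u_x|_{L^2}^2$ and recall that $|u|_\infty\le\sqrt2|u|_{H^1}$. The time argument is often dropped, so that $u(1)$ stands for $u(1,t)$. A dot denotes a time derivative, and $\sgn0:=0$. As in \cite{BM1}, $\mathscr H^{2+\beta}$ and $\mathscr H^{2+\beta,1+\beta/2}_{loc}$ are the usual H\"older spaces. The letters $c$ and $C$ denote positive constants that may change from line to line.

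For $\varepsilon>0$, let $\phi_\varepsilon(s):=\sqrt{s^2+\varepsilon^2}$. Then $|\phi_\varepsilon'|\le1$, $0<\phi_\varepsilon''\phi_\varepsilon^2\le\varepsilon$, and $\phi'_\varepsilon\to\sgn$ pointwise as $\varepsilon\to0$. Finally, we define the average
\begin{equation}\label{eq:M}
(\mathcal Mu)(x):=\frac1{1-x}\int_x^1u(s)ds=\int_0^1u\big(1-s(1-x)\big)ds .
\end{equation}
The second expression extends $\mathcal Mu$ to $x=1$ and shows that $|(\mathcal Mu)'|_{L^1}\le|u'|_{L^1}$.

\section{System Description}

The plant is
\begin{equation*}
\Sigma:\left\{
\begin{aligned}
z_t&=(\alpha(z)z_x)_x,\qquad x\in(0,1),\ t>0,\\
z_x(0,t)&=z_x(1,t)=0,\\
z(x,0)&=z_o(x),
\end{aligned}\right.
\end{equation*}
and the measured output is $y(t):=z(1,t)$.

\begin{definition}
By a solution we mean a forward-complete classical solution, that is, an element of $\mathscr H_{loc}^{2+\beta,1+\beta/2}([0,1]\times[0,+\infty))$, for some $\beta\in(0,1)$, that satisfies the equation and the boundary and initial conditions pointwise.
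\end{definition}

\begin{assumption}\label{ass}
$\alpha\in\mathscr C^2(\mathbb R;\mathbb R_{>0})$, $z_o\in\mathscr H^{2+\beta}([0,1])$ for some $\beta\in(0,1)$, and $z_o'(0)=z_o'(1)=0$.
\end{assumption}

\begin{proposition}[{\cite[Ch.~V, Theorem 7.4]{LSU}, \cite[Proposition 1]{BM1}}]
Under Assumption~\ref{ass}, $\Sigma$ has exactly one solution.
\end{proposition}

Assumption~\ref{ass} is in force throughout. We do not need the known bounds on $z$, $z_x$ and $z_{xx}$ that are assumed in \cite{BM1}. The maximum principle gives $|z|_\infty\le|z_o|_\infty$, and the spatial mean of $z$ is constant in time. We write
\[
\bar z:=\int_0^1z_o(x)dx,\qquad d:=\alpha(\bar z).
\]

\section{Observer Design}

The observer of \cite{BM1} is
\begin{equation*}
\hat\Sigma:\left\{
\begin{aligned}
\hat z_t&=(\alpha(\hat z)\hat z_x)_x+p_1(x)\eta(t),\\
\hat z_x(0,t)&=0,\qquad \hat z_x(1,t)=p_{10}\eta(t),\\
\hat z(x,0)&=\hat z_o(x),
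\end{aligned}\right.
\end{equation*}
where $\hat y(t):=\hat z(1,t)$, and $\eta:=y-\hat y$ is the output error. Given design parameters $a,\sigma>0$, we put $\lambda:=\sigma/a$ and
\[
p(x,\xi):=-\lambda\xi\,\mathcal I\big(\lambda(\xi^2-x^2)\big),\qquad
\mathcal I(s):=\frac{I_1(\sqrt s)}{\sqrt s}=\frac12\sum_{m\ge0}\frac{(s/4)^m}{m!(m+1)!}.
\]
This is the backstepping kernel of \cite{SK}. It satisfies
\begin{equation}\label{eq:kernel}
p_{\xi\xi}-p_{xx}=\lambda p,\qquad p(\xi,\xi)=-\lambda\xi/2,\qquad p_x(0,\xi)=0 .
\end{equation}
The gains are
\[
p_1(x):=-ap_\xi(x,1),\qquad p_{10}:=-p(1,1)=\lambda/2 .
\]

Let $e:=z-\hat z$ and $e_o:=z_o-\hat z_o$, so that $\eta=e(1)$. We call $e_o$ \emph{compatible} if $e_o\in\mathscr H^{2+\beta}([0,1])$, $e_o'(0)=0$ and $e_o'(1)=-p_{10}e_o(1)$. The set of compatible $e_o$ with $|e_o|_{H^1}\le\omega$ is denoted by $\mathscr E_o(\omega)$. For each compatible $e_o$, the observer has exactly one solution. We take this well-posedness statement from \cite[Section 4]{BM1}, where it is based on \cite[Ch.~V]{LSU}.

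\section{Main Results}

We seek estimates of the form
\begin{equation}\label{eq:est}
|e(\cdot,t)|_{H^1}\le M^*|e_o|_{H^1}\exp(-\rho t)\qquad\forall t\ge0 .
\end{equation}
As in \cite{BM1}, the plant trajectory is fixed, so $M^*$ and $\rho$ may depend on $z_o$. The exponent $\rho$ corresponds to $\sigma^*/2$ in that paper. We first prove global convergence, then show that its threshold is sharp, and finally study arbitrary gains locally. The constants that enter these results are collected here.

The global threshold comes from the function
\[
\Lambda(\lambda):=\frac{2\sinh\sqrt\lambda}{\sqrt\lambda}-3-\frac\lambda2=-1-\frac\lambda6+2\sum_{m\ge2}\frac{\lambda^m}{(2m+1)!}.
\]
It is convex on $[0,+\infty)$, equals $-1$ at zero, and tends to $+\infty$. Hence it has a single positive zero $\lambda^*\approx11.504$, and $\Lambda(\lambda)\le0$ exactly when $\lambda\le\lambda^*$.

To describe the decay rate, let $r:=d/a$ and consider the following equation for $\zeta\in\mathbb C$:
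\begin{equation}\label{eq:char}
\nu\sinh\nu+(r-1)\Big(\mu\sinh\mu+\frac\lambda2\cosh\mu\Big)=0,\qquad \mu^2=\zeta,\quad\nu^2=\zeta+\lambda .
\end{equation}
Its left-hand side is a nonconstant entire function of $\zeta$ of order $1/2$, so it has roots. We set
\[
\rho^*:=-d\,\sup\{\Re\zeta:\ \zeta\text{ solves \eqref{eq:char}}\}.
\]
For instance, $\rho^*=\sigma$ when $r=1$.

The local threshold is defined through
\[
\vartheta(v):=v-\frac\pi4+\arctan\frac1{1+2v},\qquad L(v):=v-\frac12\log(1+2v+2v^2),\qquad v\ge0 .
\]
Both functions vanish at zero, and for $v>0$,
\begin{equation}\label{eq:Ltheta}
0<L'(v)=\frac{2v^2}{1+2v+2v^2}<\frac{2v+2v^2}{1+2v+2v^2}=\vartheta'(v).
\end{equation}
We let $v^*\approx3.8115$ be the solution of $\vartheta(v^*)=\pi$, and $r^*:=1+\exp L(v^*)\approx8.367$.

Two standard facts will be used repeatedly. First, if $u,u_x,u_{xx},u_t$ are continuous and $\phi\in\mathscr C^2$, then
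\begin{equation}\label{eq:diff}
\frac d{dt}\int_0^1\phi(u_x)dx=\big[\phi'(u_x)u_t\big]_{x=0}^{x=1}-\int_0^1\phi''(u_x)u_{xx}u_t\,dx .
\end{equation}
Indeed, this holds for the time averages $h^{-1}\int_t^{t+h}u$, and its integrated form passes to the limit $h\to0$. Second, $t\mapsto\max_xu(x,t)$ is locally Lipschitz, and its derivative, where it exists, equals $u_t$ at any maximizer. Moreover, $u_x=0$ and $u_{xx}\le0$ at an interior maximizer, and also at the maximizer $x=0$ if $u_x(0)=0$.

We begin with the properties of the gains. Let $\bar p:=\int_0^1p_1(x)dx$.

\begin{lemma}\label{lem:gains}
The function $p_1$ is smooth and positive on $[0,1]$, and $p_1'<0$ on $(0,1]$. If $\nu^2=\mu^2+\lambda$, then
\begin{equation}\label{eq:transform}
\frac1a\int_0^1p_1(x)\cosh(\mu x)dx=\nu\sinh\nu-\mu\sinh\mu-\frac\lambda2\cosh\mu .
\end{equation}
Furthermore,
\begin{equation}\label{eq:balance}
\bar p-2p_1(1)=a\,p_{10}\Lambda(\lambda).
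\end{equation}
\end{lemma}

\begin{proof}
We have $p_1(x)=\sigma(\mathcal I+2\lambda\mathcal I')(\lambda(1-x^2))$, and $\mathcal I$ has positive Taylor coefficients. This gives the first claim and $p_1(1)=\sigma(1/2+\lambda/8)$. By \eqref{eq:kernel} and two integrations by parts, the function
\[
u(\xi):=\cosh(\mu\xi)-\int_0^\xi p(x,\xi)\cosh(\mu x)dx
\]
satisfies $u''=\nu^2u$, $u(0)=1$ and $u'(0)=0$. Thus $u(\xi)=\cosh(\nu\xi)$, and computing $u'(1)$ yields \eqref{eq:transform}. For $\mu=0$ we get $\bar p=a(\sqrt\lambda\sinh\sqrt\lambda-\lambda/2)$, and \eqref{eq:balance} follows.
\end{proof}

The next lemma is a form of the principle in \cite{Sat}. It shows that the output has finite variation.

\begin{lemma}\label{lem:plant}
For $0\le t_0\le t_1$,
\[
|z_x(\cdot,t_1)|_{L^1}+\int_{t_0}^{t_1}|\dot y|dt\le|z_x(\cdot,t_0)|_{L^1}.
\]
\end{lemma}

\begin{proof}
Fix $k\in\mathscr C^1([t_0,t_1])$ and let $u:=z+\varepsilon k(t)x^2/2$. Since $z$ and $z_x$ are bounded on $[0,1]\times[t_0,t_1]$, we have $u_t=\alpha(z)u_{xx}+f$ with $|f|\le C\phi_\varepsilon(u_x)$, where $C$ is independent of $\varepsilon$. Therefore
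\[
-\phi_\varepsilon''(u_x)u_{xx}u_t\le\phi_\varepsilon''(u_x)\frac{f^2}{4\alpha(z)}\le C\varepsilon .
\]
Also, $\phi_\varepsilon'(u_x(0))=0$ and $\phi_\varepsilon'(u_x(1))=k/\sqrt{1+k^2}$. Integrating \eqref{eq:diff} and letting $\varepsilon\to0$, we find
\[
|z_x(\cdot,t_1)|_{L^1}-|z_x(\cdot,t_0)|_{L^1}\le\int_{t_0}^{t_1}\frac{k\dot y}{\sqrt{1+k^2}}dt .
\]
By density this holds for continuous $k$. Take $k=-j\dot y$ and let $j\to+\infty$.
\end{proof}

Our Lyapunov functional is
\[
N(t):=\big|(\mathcal M\hat z)_x(\cdot,t)\big|_{L^1}+|\eta(t)| .
\]
The following inequality holds for all gains and all diffusivities.

\begin{proposition}\label{prop:N}
For $0\le t_0\le t_1$,
\begin{equation}\label{eq:N}
N(t_1)+p_{10}\int_{t_0}^{t_1}\big(\alpha(\hat y)-a\Lambda(\lambda)\big)|\eta|\,dt\le N(t_0)+\int_{t_0}^{t_1}|\dot y|\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $v:=(\mathcal M\hat z)_x$ and $J:=\alpha(\hat z)\hat z_x$. By \eqref{eq:M} and the regularity of $\hat z$, both functions are Lipschitz in $x\in[0,1]$, uniformly on $[t_0,t_1]$. Their boundary values satisfy
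\begin{equation}\label{eq:bdry}
v(1)=\tfrac12p_{10}\eta,\qquad J(0)=0,\qquad J(1)=\alpha(\hat y)p_{10}\eta,\qquad J_x(1)=\dot y-\dot\eta-p_1(1)\eta .
\end{equation}
For $x<1$ we have $v=(\mathcal M\hat z-\hat z)/(1-x)$. Differentiating this identity in $x$ and in $t$ gives
\[
\hat z_x=2v-(1-x)v_x,\qquad
v_t=\frac{J(1)}{(1-x)^2}-\Big(\frac J{1-x}\Big)_x+\eta\,(\mathcal Mp_1)' .
\]
The function $\mathcal Mp_1$ decreases from $\bar p$ to $p_1(1)$. Hence, for $h\in(0,1)$, an integration by parts yields
\begin{align*}
\frac d{dt}\int_0^{1-h}\phi_\varepsilon(v)dx\le{}&|J(1)|\Big(\frac1h-1\Big)-\phi_\varepsilon'(v(1-h))\frac{J(1-h)}h\\
&+\int_0^{1-h}\phi_\varepsilon''(v)\frac{v_xJ}{1-x}dx+\big(\bar p-p_1(1)\big)|\eta| .
\end{align*}
The integral on the right is at most $C\varepsilon/h$, because
\[
\frac{v_xJ}{1-x}=\alpha(\hat z)\,v_x\Big(\frac{2v}{1-x}-v_x\Big)\le\alpha(\hat z)\frac{v^2}{(1-x)^2}.
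\]
We integrate in time and let $\varepsilon\to0$ with $h$ fixed. With $s_h:=\sgn v(1-h)$, the result is
\begin{equation}\label{eq:Nh}
\Big[\int_0^{1-h}|v|dx\Big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\Big(T_h-|J(1)|+\big(\bar p-p_1(1)\big)|\eta|\Big)dt,
\end{equation}
where
\[
T_h:=\frac{|J(1)|-s_hJ(1)}h+s_h\frac{J(1)-J(1-h)}h .
\]
The second term of $T_h$ is bounded uniformly in $h$ and $t$. The first term vanishes if $\eta=0$ or $s_h=\sgn\eta$. In the remaining case $v(1-h)v(1)\le0$, so $|v(1)|\le Ch$, and $|J(1)|\le Ch$ by \eqref{eq:bdry}. Thus $T_h$ is uniformly bounded.

At a time when $\eta\ne0$, we have $s_h=\sgn\eta$ for small $h$, so $T_h\to\sgn(\eta)J_x(1)$. At almost every time when $\eta=0$, we also have $\dot\eta=0$, so $\limsup T_h\le|J_x(1)|=|\dot y|$. By \eqref{eq:bdry}, in both cases,
\[
\limsup_{h\to0}T_h\le|\dot y|-\frac d{dt}|\eta|-p_1(1)|\eta|\qquad\text{for almost every }t .
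\]
Applying Fatou's lemma to \eqref{eq:Nh}, we obtain
\[
N(t_1)-N(t_0)\le\int_{t_0}^{t_1}\Big(|\dot y|+\big(\bar p-2p_1(1)-p_{10}\alpha(\hat y)\big)|\eta|\Big)dt .
\]
In view of \eqref{eq:balance}, this is \eqref{eq:N}.
\end{proof}

Inequality \eqref{eq:N} will bound the time integral of $|\eta|$. We next show that such a bound implies \eqref{eq:est}. The rate is governed by the operator
\[
\mathcal A\varphi:=d\varphi''-p_1\varphi(1),\qquad D(\mathcal A):=\{\varphi\in H^2:\ \varphi'(0)=0,\ \varphi'(1)=-p_{10}\varphi(1)\}.
\]

\begin{lemma}\label{lem:A}
The operator $\mathcal A$ generates an analytic semigroup $S(t)$ on $L^2$. Its spectrum consists of the eigenvalues $d\zeta$, where $\zeta$ solves \eqref{eq:char}, and the growth bound of $S$ is $-\rho^*$. If $d>a\Lambda(\lambda)$, then $\rho^*>0$.
\end{lemma}

\begin{proof}
The operator $-\mathcal A$ is associated with the form
\[
d\langle\varphi',\psi'\rangle+\varphi(1)\big(dp_{10}\psi(1)+\langle p_1,\psi\rangle\big),
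\]
which is continuous on $H^1$ and satisfies G{\aa}rding's inequality. So $\mathcal A$ generates an analytic semigroup and has compact resolvent, and the growth bound equals the spectral bound \cite[Corollary IV.3.12]{EN}. The adjoint of $\mathcal A$ is $\psi\mapsto d\psi''$, with the conditions $\psi'(0)=0$ and $d\psi'(1)+dp_{10}\psi(1)+\int_0^1p_1\psi\,dx=0$. An eigenfunction of the adjoint for the eigenvalue $d\mu^2$ must be a multiple of $\cosh(\mu x)$, and \eqref{eq:transform} turns the last condition into \eqref{eq:char}. The coefficients are real, so $\mathcal A$ has the same eigenvalues.

Now let $d>a\Lambda(\lambda)$, and let $\mathcal A\varphi=s\varphi$ with $\varphi\ne0$. Then $\varphi$ is smooth. If $\varphi(1)=0$, then $\varphi'(1)=0$ and $d\varphi''=s\varphi$, which forces $\varphi=0$. We may therefore take $\varphi(1)=1$. Apply Proposition~\ref{prop:N} with the constant diffusivity $d$, with $z=0$, and with $\hat z=\Re(\exp(st)\varphi)$. It gives $\int_0^\infty|\Re\exp(st)|dt<+\infty$, so $\Re s<0$. Since the spectrum is discrete and lies in a sector, $\rho^*>0$.
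\end{proof}

In the next two statements we suppose that, for some $R,K,T>0$,
\begin{equation}\label{eq:RK}
|z_o|_{H^1}\le R,\qquad|\hat z_o|_{H^1}\le R,\qquad\int_0^T|\eta|dt\le K .
\end{equation}
The constants may depend on $R,K,\alpha,a,\sigma$ and $\bar z$, but not on $T$ or otherwise on the initial data. We write $\Gamma:=|z_{xx}|_{L^2}+|\hat z_{xx}|_{L^2}$.

\begin{lemma}\label{lem:H1}
Under \eqref{eq:RK}, $|z|_{H^1}+|\hat z|_{H^1}\le C$ on $[0,T]$, and $\int_0^T\Gamma^2dt\le C$.
\end{lemma}

\begin{proof}
We have $|y|\le\sqrt2R$. If $\max_x\hat z>\sqrt2R$, the maximum is not attained at $x=1$, since then $\hat z_x(1)<0$. At any other maximizer, $\hat z_t\le p_1(0)|\eta|$. The minimum is treated in the same way, so $|\hat z|_\infty\le\sqrt2R+p_1(0)K$ on $[0,T]$. In particular $|\eta|\le C$, and $\alpha$ is only evaluated on a fixed compact interval.

Introduce the Kirchhoff variable $U:=\int_0^{\hat z}\alpha(s)ds$, which satisfies $U_t=\alpha(\hat z)(U_{xx}+p_1\eta)$, and let
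\[
F:=\frac12|U_x|_{L^2}^2+p_{10}\int_y^{\hat y}\alpha(s)^2(s-y)ds .
\]
This quantity is equivalent to $|\hat z_x|_{L^2}^2+\eta^2$. When we differentiate $F$ using \eqref{eq:diff}, the boundary term $p_{10}\alpha(\hat y)^2\eta\,\dot{\hat y}$ cancels the contribution of the upper limit of the integral. What remains is
\begin{align}
\dot F&=-\int_0^1\alpha(\hat z)U_{xx}(U_{xx}+p_1\eta)dx-p_{10}\,\dot y\int_y^{\hat y}\alpha(s)^2ds\nonumber\\
&\le-c|U_{xx}|_{L^2}^2+C|\eta|\big(|\eta|+|\dot y|\big).\label{eq:F}
\end{align}
By \eqref{eq:RK} and Lemma~\ref{lem:plant}, both $F$ and $\int_0^T|U_{xx}|_{L^2}^2dt$ are bounded by $C$. Next, $\alpha(\hat z)\hat z_{xx}=U_{xx}-\alpha'(\hat z)\hat z_x^2$. Since $U_x(0)=0$, we have $|\hat z_x^2|_{L^2}\le C|U_x|_\infty|\hat z_x|_{L^2}\le C|U_{xx}|_{L^2}$. This proves the bounds for $\hat z$. They also apply to $z$, which solves $\hat\Sigma$ with $\eta=0$.
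\end{proof}

\begin{proposition}\label{prop:key}
Let $\rho<\rho^*$ be a real number. Under \eqref{eq:RK}, there is a constant $C$, which also depends on $\rho$, such that for all $t\in[0,T]$,
\[
\exp(2\rho t)|e(\cdot,t)|_{H^1}^2+\int_0^t\exp(2\rho s)|e_{xx}(\cdot,s)|_{L^2}^2ds\le C|e_o|_{H^1}^2 .
\]
\end{proposition}

\begin{proof}
The error belongs to $D(\mathcal A)$ at each time, and
\[
e_t=\alpha(\hat z)e_{xx}-p_1\eta+f=\mathcal Ae+g,
\]
where
\begin{align*}
f&:=\big(\alpha(z)-\alpha(\hat z)\big)z_{xx}+\big(\alpha'(z)-\alpha'(\hat z)\big)z_x^2+\alpha'(\hat z)(z_x+\hat z_x)e_x,\\
g&:=f+\big(\alpha(\hat z)-d\big)e_{xx}.
\end{align*}
The boundary conditions give $|z_x|_\infty+|\hat z_x|_\infty\le\Gamma$, $|\eta|\le\Gamma/p_{10}$, and $|e|_{H^1}\le C|e_{xx}|_{L^2}$. Since $z(\cdot,t)$ takes the value $\bar z$ somewhere, we also have $|\hat z-\bar z|_\infty\le|\hat z_x|_\infty+|\eta|+|z_x|_\infty\le C\Gamma$. Together with Lemma~\ref{lem:H1}, these bounds yield
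\begin{equation}\label{eq:fg}
|f|_{L^2}\le C\Gamma|e|_{H^1},\qquad|g|_{L^2}\le C\Gamma|e_{xx}|_{L^2}.
\end{equation}

Let $H:=\frac12|e_x|_{L^2}^2+\frac12p_{10}\eta^2$, which is equivalent to $|e|_{H^1}^2$. By \eqref{eq:diff}, \eqref{eq:fg} and Young's inequality,
\[
\dot H=-\langle e_{xx},e_t\rangle\le-c|e_{xx}|_{L^2}^2+C(1+\Gamma^2)H .
\]
Since $2H=-\langle e,e_{xx}\rangle$, a further use of Young's inequality gives constants $c_0,C_0>0$ with
\[
\dot H+2\rho H\le-2c_0|e_{xx}|_{L^2}^2+C_0|e|_{L^2}^2+C\Gamma^2H .
\]
By Lemma~\ref{lem:A}, the Lyapunov operator $P:=\int_0^\infty\exp(2\rho t)S(t)^*S(t)dt$ is bounded and nonnegative on $L^2$. It satisfies $2\langle P\varphi,(\mathcal A+\rho)\varphi\rangle=-|\varphi|_{L^2}^2$ for real $\varphi\in D(\mathcal A)$. Hence $V:=\langle Pe,e\rangle$ obeys
\[
\dot V+2\rho V=-|e|_{L^2}^2+2\langle Pe,g\rangle\le-|e|_{L^2}^2+C\Gamma|e|_{L^2}|e_{xx}|_{L^2}.
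\]
The sum $E:=H+C_0V$ is equivalent to $|e|_{H^1}^2$, and
\[
\dot E+2\rho E\le-c_0|e_{xx}|_{L^2}^2+C\Gamma^2E .
\]
Since $\int_0^T\Gamma^2dt\le C$, Gr\"onwall's inequality completes the proof.
\end{proof}

We are now ready to prove global convergence.

\begin{theorem}\label{th:global}
Let Assumption~\ref{ass} hold. Suppose that $\sigma/a\le\lambda^*$ or, more generally, that
\begin{equation}\label{eq:cond}
\alpha(s)>a\Lambda(\sigma/a)\qquad\forall s\in\mathbb R .
\end{equation}
Then $\rho^*>0$, and the following statements hold.
\begin{enumerate}
\item[(i)] For every $\omega>0$ and every $\rho\in(0,\rho^*)$, there exists $M^*$ such that \eqref{eq:est} holds for all $e_o\in\mathscr E_o(\omega)$.
\item[(ii)] If, in addition, $\sup\alpha<+\infty$ and $\inf\alpha>\max\{0,a\Lambda(\sigma/a)\}$, then there exist $\rho>0$ and $M^*$ such that \eqref{eq:est} holds for all compatible $e_o$.
\end{enumerate}
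\end{theorem}

\begin{proof}
Lemma~\ref{lem:A} gives $\rho^*>0$. Let $e_o\in\mathscr E_o(\omega)$. By Lemma~\ref{lem:plant}, the right-hand side of \eqref{eq:N} with $t_0=0$ is at most
\[
|\hat z_o'|_{L^1}+|e_o(1)|+|z_o'|_{L^1}\le N_o:=2|z_o'|_{L^1}+3\omega .
\]
By \eqref{eq:cond}, the integrand on the left-hand side is nonnegative. Therefore $|\eta|\le N_o$ and $|\hat y|\le|z_o|_\infty+N_o$ at all times. On this compact range, $\alpha-a\Lambda(\lambda)$ has a minimum $m_o>0$. Using \eqref{eq:N} again, we get
\[
\int_0^\infty|\eta|dt\le\frac{N_o}{p_{10}m_o}.
\]
Thus \eqref{eq:RK} holds for every $T$, with $R$ and $K$ independent of $e_o\in\mathscr E_o(\omega)$. Proposition~\ref{prop:key} gives (i).

Under the hypotheses of (ii), the constants in \eqref{eq:F} do not depend on $e_o$, since they involve only the gains and the bounds on $\alpha$. The same is true of the constants in
\[
F\le C|U_{xx}|_{L^2}^2,\qquad|\eta|\le N\le C\sqrt F,\qquad|e|_{H^1}\le C\big(\sqrt F+|z_x|_{L^2}\big).
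\]
Taking $\hat z=z$ in \eqref{eq:F} shows that $|z_x|_{L^2}\le C\exp(-ct)$. For a general $\hat z$, \eqref{eq:F}, Proposition~\ref{prop:N} and Lemma~\ref{lem:plant} give, in the sense of distributions,
\[
\frac d{dt}\sqrt F\le-c\sqrt F+C(|\eta|+|\dot y|),\qquad\dot N\le-c|\eta|+|\dot y|,\qquad\frac d{dt}|z_x|_{L^1}\le-|\dot y| .
\]
Choose $C_1$, and then $C_2$, large enough. The function $Z:=\sqrt F+C_1N+C_2|z_x|_{L^1}$ then satisfies $\dot Z\le-c\sqrt F$, and hence $\dot Z\le-cZ+C|z_x|_{L^1}$. It follows that $|e|_{H^1}\le C(1+|e_o|_{H^1})\exp(-ct)$. This proves (ii) for $|e_o|_{H^1}\ge1$. The remaining initial errors are covered by (i) with $\omega=1$.
\end{proof}

\begin{remark}\label{rem:compare}
Let $\bar\delta$ be the maximum of $|\alpha-a|$ on the interval $[-M,M]$ that contains the values of $z$ in \cite{BM1}. The hypotheses of \cite[Theorem 1]{BM1} imply $\gamma_7\bar\delta^2<a$ and $\gamma_1\bar\delta<2\sigma$, where $\gamma_7\ge8/a$ and $\gamma_1\ge3\lambda^2(\lambda+2)/8$ by Table~1 there. Consequently,
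\[
\frac{\bar\delta}a<\min\Big\{\frac1{\sqrt8},\ \frac{16}{3\lambda(\lambda+2)}\Big\}.
\]
Unless $\bar\delta<0.035a$, every pair of gains admitted by that theorem therefore satisfies $\lambda\le\lambda^*$, and its region of attraction contains all compatible initial errors.
\end{remark}

We now show that $\lambda^*$ is optimal. Suppose that $\lambda>\lambda^*$. By \eqref{eq:balance}, this means that
\[
\kappa:=p_1(1)/\bar p<1/2 .
\]
We use a diffusivity that is very small on $[-1,1]$ and very large just outside, in the spirit of the mesa limit of the porous medium equation \cite{EHKO}. The mechanism is as follows. Starting from $e\approx1$, the injection lowers $e(1)$ only $\kappa$ times as fast as it lowers the mean of $e$. The mean therefore approaches $-1$ while $e(1)$ is still positive. The error cannot go much below $-1$, so it ends up close to $-1$ everywhere, and the process repeats with the opposite sign.

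To turn this into a proof, define the smooth function
\[
q(x):=\frac1{\bar p\,x}\int_0^xp_1(s)ds .
\]
It satisfies $q(1)=1$, $xq\le1$, and $xq'=p_1/\bar p-q<0$ on $(0,1]$. In particular $q'(1)=\kappa-1$, and $q(x)-1\ge c_1(1-x)$ for some $c_1>0$. We fix, in this order,
\begin{equation}\label{eq:param}
n_1\in\Big(\frac1{1-\kappa},2\Big),\qquad\gamma:=\frac{n_1(1-\kappa)-1}4,\qquad\delta\in\Big(0,\frac14\Big)\ \text{ with }\ \delta\le c_1(2-\delta-n_1).
\end{equation}
Note that $0<\gamma<1/4$. For $\varepsilon\in(0,1)$, let
\[
\theta:=\varepsilon^{2/3},\qquad\ell:=\varepsilon^{3/4},\qquad\tau:=\varepsilon^{1/6},
\]
and choose a smooth even function $\alpha$ such that
\begin{equation}\label{eq:alpha}
\varepsilon\le\alpha\le1/\varepsilon,\qquad\alpha(s)=\varepsilon\ \text{ for }|s|\le1,\qquad\alpha(s)=1/\varepsilon\ \text{ for }|s|\ge1+\theta/2 .
\end{equation}
We take $z_o=0$. The error then solves
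\begin{equation}\label{eq:err}
e_t=(\alpha(e)e_x)_x-p_1\eta,\qquad e_x(0)=0,\qquad e_x(1)=-p_{10}\eta,\qquad\eta=e(1),
\end{equation}
and so does $-e$. In Lemmas~\ref{lem:confine}--\ref{lem:relax}, $e$ is a solution of \eqref{eq:err} with $|e_o|_\infty\le1$. The constants $C$ depend only on the gains and on \eqref{eq:param}, and $\varepsilon$ is sufficiently small in terms of the same quantities.

\begin{lemma}\label{lem:confine}
For all $t\ge0$, $|e(\cdot,t)|_\infty<1+\theta$.
\end{lemma}

\begin{proof}
Let $b(x):=1+\theta-\theta x^2/2$, so that $|e_o|<b$. Suppose that there is a first time at which $|e|=b$ at some point. By symmetry we may assume that $e=b$ there. The point is not $x=1$, where we would have $(e-b)_x=\theta-p_{10}b(1)<0$. At any other point, $e_{xx}\le-\theta$, $\alpha(e)=1/\varepsilon$ and $\alpha'(e)=0$. Hence $e_t\le-\theta/\varepsilon+2p_1(0)<0$, which is impossible at a first contact.
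\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $1-\delta\le e(\cdot,t_0)\le1$. Then there exists $t_1>t_0$ such that
\[
\int_0^1\big(e(x,t_1)+1\big)dx=\theta\qquad\text{and}\qquad e(\cdot,t_1)\le1-\kappa .
\]
\end{lemma}

\begin{proof}
Let $Y(x,t):=\int_0^x(e(s,t)+1)ds$ and $n(t):=Y(1,t)$. Consider the maximal interval starting at $t_0$ on which $\eta\ge\gamma$ and $n\ge\theta$, and call its right endpoint $t_1$. On this interval $e_x(1)<0$, so the maximum of $e$ is not attained at $x=1$, and
\begin{equation}\label{eq:max}
\frac d{dt}\max_xe\le-p_1(1)\eta .
\end{equation}
Thus $\gamma\le\eta\le1$, $\alpha(\eta)=\varepsilon$, and
\begin{equation}\label{eq:n}
\dot n=-(\bar p+\varepsilon p_{10})\eta\le-\bar p\gamma .
\end{equation}
Hence $t_1$ is finite and $\int_{t_0}^{t_1}dt/n\le C\log(2/\theta)$.

It suffices to prove that $\eta\ge2\gamma$ on $[t_0,t_1]$. Indeed, maximality then gives $n(t_1)=\theta$. It follows from \eqref{eq:n} that $\int_{t_0}^{t_1}\eta\,dt\ge1/\bar p$, and from \eqref{eq:max} that $e(\cdot,t_1)\le1-\kappa$.

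We first construct an upper barrier for $Y$, which satisfies $Y_t=\alpha(e)Y_{xx}-\bar p\,xq\,\eta$. Fix a smooth convex function $\chi$ with $\chi(s)=0$ for $s\le-1/2$ and $\chi(s)=s$ for $s\ge1/2$. Then $\chi\ge0$ and $0\le\chi'\le1$. For $n\in(0,2]$, set
\[
B(x,n):=xn\,\chi(\xi),\qquad\xi:=\frac{n_1+(n-n_1)q(x)}n .
\]
Direct differentiation gives
\begin{equation}\label{eq:B1}
B(0,n)=0,\quad B(1,n)=n,\quad B_x(1,n)=n_1(1-\kappa)+n\kappa\ge1+4\gamma,\quad|B_{xx}|\le C/n .
\end{equation}
By the convexity of $\chi$,
\begin{equation}\label{eq:B2}
B_n=x\big[\chi(\xi)+\chi'(\xi)(q-\xi)\big]\le x\chi(q)=xq .
\end{equation}
If $n\ge n_1$, then $\xi\ge1$, and $B=n_1x+(n-n_1)xq$ is concave in $x$ because $(xq)'=p_1/\bar p$. If $n<n_1$, then
\[
B_x=n\chi(\xi)+\chi'(\xi)(n_1-n)(q-p_1/\bar p)\ge0 .
\]
In this case, the identity $(n_1-n)(q-1)=n(1-\xi)$ and the convexity of $\chi$ also give
\[
B_x\le n\big[\chi(\xi)+\chi'(\xi)(1-\xi)\big]+n_1-n\le n_1<2 .
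\]
So at each point, either $B_{xx}\le0$ or $\alpha(B_x-1)=\varepsilon$. In both cases,
\begin{equation}\label{eq:B3}
\alpha(B_x-1)B_{xx}\le C\varepsilon/n .
\end{equation}

At time $t_0$ we have $2-\delta\le Y_x\le2$, and in particular $n\ge2-\delta>n_1$. By \eqref{eq:param}, at that time,
\[
Y-nx=(1-x)Y-x(n-Y)\le\delta x(1-x)\le(n-n_1)x(q-1)=B-nx .
\]
The difference $Y(x,t)-B(x,n(t))$ is therefore nonpositive at $t_0$, and it vanishes at $x=0$ and $x=1$. At a positive spatial maximum, $e=B_x-1$ and $Y_{xx}\le B_{xx}$. By \eqref{eq:n}, \eqref{eq:B2} and \eqref{eq:B3}, the time derivative of the difference at such a point is at most $C\varepsilon/n+\varepsilon p_{10}$. We conclude that
\[
Y\le B+C\varepsilon\log(2/\theta)\qquad\text{on }[0,1]\times[t_0,t_1].
\]

Next, we convert this bound into a bound on $\eta$. Let $W(s,t):=\int_{1-s}^1e\,dx=n-Y(1-s,t)-s$. By \eqref{eq:B1} and Taylor's formula,
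\[
W(\ell,t)\ge4\gamma\ell-C\ell^2/\theta-C\varepsilon\log(2/\theta)\ge3\gamma\ell ,
\]
since $\ell/\theta=\varepsilon^{1/12}$ and $\varepsilon/\ell=\varepsilon^{1/4}$. For $s\in[0,\ell]$,
\[
W_t=\alpha(e)W_{ss}-\eta\Big(\varepsilon p_{10}+\int_{1-s}^1p_1dx\Big)\ge\alpha(e)W_{ss}-C\ell .
\]
The function $b(s):=2\gamma s+\gamma s^2/\ell$ satisfies $\alpha(e)b''\ge2\gamma\varepsilon/\ell>C\ell$. Moreover, $b\le W$ at $s=0$ and at $s=\ell$, and $b\le3\gamma s\le(1-\delta)s\le W$ at $t=t_0$. By the maximum principle, $W\ge b$ on $[0,\ell]\times[t_0,t_1]$. Both functions vanish at $s=0$, so $\eta=W_s(0,t)\ge2\gamma$.
\end{proof}

\begin{lemma}\label{lem:relax}
With $t_1$ as in Lemma~\ref{lem:transfer}, $-1\le e(\cdot,t_1+2\tau)\le-1+\delta$.
\end{lemma}

\begin{proof}
Let $u$ solve $u_t=\varepsilon u_{xx}$ for $t>t_1$, with homogeneous Neumann conditions and $u(\cdot,t_1)=\max\{e(\cdot,t_1)+1,0\}$. By Lemmas~\ref{lem:confine} and~\ref{lem:transfer}, this initial value is at most $2-\kappa$, and its integral is at most $2\theta$. The usual heat kernel bound gives
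\[
0\le u\le\min\Big\{2-\kappa,\ \frac{C\theta}{\sqrt{\varepsilon(t-t_1)}}\Big\},\qquad t_1<t\le t_1+2\tau .
\]
Define
\[
b:=-1+u+\big(2p_1(0)+1\big)(t-t_1)+3p_{10}\sqrt\varepsilon\,\frac{\cosh(x/\sqrt\varepsilon)}{\sinh(1/\sqrt\varepsilon)} .
\]
Then $e<b$ at time $t_1$. For $t_1<t\le t_1+2\tau$, since $|\eta|<2$, we have
\[
-1<b<1,\qquad b_t-\varepsilon b_{xx}>2p_1(0)\ge-p_1\eta,\qquad b_x(0)=0,\qquad b_x(1)=3p_{10}>e_x(1).
\]
The last inequality excludes a first contact of $e$ with $b$ at $x=1$. At a first contact elsewhere, $|e|<1$, so $e_t=\varepsilon e_{xx}-p_1\eta<b_t$, which is also impossible. Therefore
\[
e<b\le-1+C\varepsilon^{1/12}\le-1+\delta\qquad\text{for }t\in[t_1+\tau,t_1+2\tau].
\]
During this time interval $\eta\le-3/4$ and $e_x(1)>0$, so the minimum of $e$ increases at a rate of at least $3p_1(1)/4$. Hence $e(\cdot,t_1+2\tau)\ge-1-\theta+3p_1(1)\tau/4\ge-1$.
\end{proof}

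These lemmas give the converse of Theorem~\ref{th:global}.

\begin{theorem}\label{th:sharp}
Let $a,\sigma>0$. The estimation error tends to zero in $H^1$ for all $(\alpha,z_o)$ satisfying Assumption~\ref{ass} and all compatible $e_o$ if and only if $\sigma/a\le\lambda^*$.

More precisely, let $\sigma/a>\lambda^*$ and $z_o=0$. Then there exist a smooth diffusivity $\alpha$, bounded above and away from zero, a compatible $e_o$, and times $T_j\to+\infty$ such that
\[
3/4\le(-1)^je(x,T_j)\le1\qquad\forall x\in[0,1],\ \forall j\ge0 .
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:global}. If $\sigma/a>\lambda^*$, take $\alpha$ as in \eqref{eq:alpha} with $\varepsilon$ small, and let
\[
e_o(x):=1-\frac{p_{10}}{m+p_{10}}x^m .
\]
For a large integer $m$, this function is compatible and takes values in $[1-\delta,1]$. Put $T_0:=0$. If $(-1)^je(\cdot,T_j)$ takes values in $[1-\delta,1]$, we apply Lemmas~\ref{lem:transfer} and~\ref{lem:relax} to $(-1)^je$. They provide a time $T_{j+1}\ge T_j+2\tau$ at which $(-1)^{j+1}e$ takes values in $[1-\delta,1]$. The claim follows by induction.
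\end{proof}

It remains to study small errors when the gains are arbitrary. For this we locate the roots of \eqref{eq:char}, using the function
\[
G(\zeta):=\frac{\nu\sinh\nu}{\mu\sinh\mu+\frac\lambda2\cosh\mu}.
\]
Where the denominator is nonzero, \eqref{eq:char} reads $G(\zeta)=1-r$. If $\Re\mu,\Re\nu\ge m\ge2$, then
\begin{equation}\label{eq:G}
G(\zeta)=\frac{\nu\exp(\nu-\mu+\Omega)}{\mu+\lambda/2},\qquad|\Omega|\le3\exp(-2m),
\end{equation}
where $\Omega:=\log(1-\exp(-2\nu))-\log\big(1+\frac{\lambda-2\mu}{\lambda+2\mu}\exp(-2\mu)\big)$.

\begin{lemma}\label{lem:margin}
For every $\lambda>0$, we have $\rho^*>r\sigma/2$ if $r\le2$, and $\rho^*>0$ if $r\le r^*$.
\end{lemma}

\begin{proof}
The numerator and the denominator of $G$ are entire functions of $\zeta$ of order $1/2$. Their zeros are simple and equal, respectively, $-\lambda-j^2\pi^2$ and $-k_j^2$ for $j\ge0$, where $k_j\in(j\pi,j\pi+\pi/2)$ solves $k_j\tan k_j=\lambda/2$. Moreover,
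\[
0<k_j^2-j^2\pi^2\le2k_j(k_j-j\pi)<2k_j\tan k_j=\lambda .
\]
Since $G(\zeta)\to1$ as $\zeta\to+\infty$, Hadamard's factorization theorem gives
\begin{equation}\label{eq:prod}
G(\zeta)=\prod_{j\ge0}\frac{\zeta+\lambda+j^2\pi^2}{\zeta+k_j^2}.
\end{equation}
If $\Re\zeta\ge-\lambda/2$, each numerator in \eqref{eq:prod} exceeds its denominator in modulus, so $|\nu\sinh\nu|>|\mu\sinh\mu+\frac\lambda2\cosh\mu|$. When $r\le2$, such a $\zeta$ is therefore not a root. This proves $\rho^*>d\lambda/2=r\sigma/2$.

Now let $r\ge2$, and suppose that \eqref{eq:char} has a root on the imaginary axis. We show that $r>r^*$. By conjugation, we may write the root as $\zeta=2im^2$ with $m\ge0$. The arguments of the factors in \eqref{eq:prod} have total modulus at most
\[
\frac\pi2+\sum_{j\ge1}\frac{2m^2}{j^2\pi^2}=\frac\pi2+\frac{m^2}3 .
\]
As $G(\zeta)=1-r<0$, this forces $m>2$. Write $\mu=m(1+i)$ and $\nu=m(k+i/k)$, where $k>1$ is determined by $\lambda=m^2(k^2-k^{-2})$. With $v:=m(1-1/k)$, formula \eqref{eq:G} becomes
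\[
G(\zeta)=\frac{k+i/k}{1+b+i}\exp(kv-iv+\Omega),\qquad b:=\frac\lambda{2m}=2v\cdot\frac{k+1}2\cdot\frac{k+1/k}2 .
\]
Note that $2v\le b\le2v\exp(k-1)$ and $|\Omega|<0.06$. The number
\[
\Theta:=v-\arctan k^{-2}+\arctan\frac1{1+b}-\Im\Omega
\]
is an odd multiple of $\pi$ and exceeds $-\pi$. Thus $\Theta\ge\pi$, and $v>3\pi/4-0.06>2.2$. Since $m=v+v/(k-1)$, the bound on $\Omega$ improves to
\[
|\Omega|\le3\exp(-2v)\frac{k-1}{2v}\le0.05(k-1).
\]
Using $\pi/4-\arctan k^{-2}\le k-1$ and $b\ge2v$, we deduce that $\vartheta(v^*)\le\Theta\le\vartheta(v)+1.05(k-1)$. By \eqref{eq:Ltheta}, this implies $L(v)\ge L(v^*)-1.05(k-1)$. On the other hand, $|k+i/k|\ge\sqrt2$ and $|1+b+i|\le\exp(k-1)|1+2v+i|$. Therefore
\[
\log(r-1)=\log|G(\zeta)|\ge L(v)+(k-1)(v-1.05)\ge L(v^*)+(k-1)(v-2.1)>L(v^*),
\]
that is, $r>r^*$.

Finally, \eqref{eq:prod} shows that $G(\zeta)\to1$ as $|\zeta|\to+\infty$ with $\Re\zeta\ge0$. For $r\in[2,r^*]$, the roots in the closed right half-plane thus lie in a fixed bounded set and avoid the imaginary axis. By the argument principle, their number does not depend on $r$. It is zero for $r=2$.
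\end{proof}

\begin{lemma}\label{lem:high}
Fix $a$ and $d$, and let $\sigma\to+\infty$. If $r<r^*$, then $\liminf\rho^*/\sigma\ge r$. If $r>r^*$, then $\rho^*<0$ for all sufficiently large $\sigma$.
\end{lemma}

\begin{proof}
Let $G_\infty(w):=\exp(w)/(1+w)$. For $v\ge0$ we have $G_\infty(v-iv)=\exp(L(v)-i\vartheta(v))$.

Suppose that $r<r^*$ and that the first claim fails. In view of Lemma~\ref{lem:margin}, there exist $c_2>0$, a sequence $\lambda\to+\infty$, and corresponding roots $\zeta$ with $-(1-c_2)\lambda\le\Re\zeta<0$ and $\Im\zeta\ge0$. Take $\mu$ and $\nu$ in the closed first quadrant, and put $w:=\nu-\mu=\lambda/(\nu+\mu)$. Since $\Re(\nu^2)\ge c_2\lambda$, we have
\[
\Re\nu\ge|\nu|/\sqrt2\to+\infty,\qquad|\mu|\le C|\nu| .
\]
It follows that $\Re w\ge c|w|$ and $\lambda\le C|w||\nu|$. Taking moduli in \eqref{eq:char}, we find
\[
\exp(\Re w)\le C(|\mu|+\lambda)/|\nu|\le C(1+|w|),
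\]
so $w$ is bounded. Hence $|\nu|\ge c\lambda$ and $\mu/\nu\to1$. Since $|\Re(\nu^2)|\le\lambda$, we also have $\arg\nu\to\pi/4$. Along a subsequence, $w\to v-iv$ for some $v\ge0$. As $\lambda=w(\nu+\mu)$, passing to the limit in \eqref{eq:G} gives $G_\infty(v-iv)=1-r$. This number has modulus $\exp L(v)\ge1$ and is smaller than $1$, so it is negative. Thus $\vartheta(v)\ge\pi$ and $r-1\ge\exp L(v^*)$, a contradiction.

Suppose now that $r>r^*$. For $u\ge v^*$, let $v(u)$ be the positive solution of $v-\arctan(v/(1+u))=\pi$. The left-hand side increases with $v$ and with $u$, so $v(u)$ is continuous and $v(u)\le v(v^*)=v^*$. The value $G_\infty(u-iv(u))$ is real. It equals $1-r^*$ at $u=v^*$ and tends to $-\infty$ as $u\to+\infty$. Therefore $G_\infty(w_0)=1-r$ for some $w_0$ with $|\arg w_0|<\pi/4$. By \eqref{eq:G} with $\mu=\lambda/(2w)$, we have $G(\lambda^2/(4w^2))\to G_\infty(w)$ uniformly near $w_0$. For large $\lambda$, Hurwitz's theorem gives a root $\zeta=\lambda^2/(4w^2)$ with $|\arg w|<\pi/4$, and this root has positive real part.
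\end{proof}

Since the error dynamics are time-varying, we use the notion of stability that is uniform in the initial time. The origin is \emph{locally exponentially stable with rate $\rho>0$} if there exist $\omega,M^*>0$ such that, whenever the observer is started at a time $t_0\ge0$ with $e(\cdot,t_0)\in\mathscr E_o(\omega)$,
\[
|e(\cdot,t_0+t)|_{H^1}\le M^*|e(\cdot,t_0)|_{H^1}\exp(-\rho t)\qquad\forall t\ge0 .
\]

\begin{theorem}\label{th:local}
Let Assumption~\ref{ass} hold, and let $a,\sigma>0$. The origin is locally exponentially stable with every rate $\rho\in(0,\rho^*)$, and with no rate $\rho>\rho^*$. Moreover, for fixed $a$:
\begin{enumerate}
\item[(i)] If $\alpha(\bar z)\le r^*a$, the origin is locally exponentially stable for every $\sigma>0$. If the inequality is strict, any prescribed rate is achieved for all sufficiently large $\sigma$.
\item[(ii)] If $\alpha(\bar z)>r^*a$, local exponential stability fails for all sufficiently large $\sigma$.
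\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:H1} with $\hat z=z$, both $R:=1+\sup_t|z(\cdot,t)|_{H^1}$ and $\int_0^\infty|z_{xx}|_{L^2}^2dt$ are finite. Each $z(\cdot,t_0)$ is an admissible initial state with mean $\bar z$. Hence Proposition~\ref{prop:key}, with this $R$ and with $K=1$, applies from any initial time with the same constants.

Let $0<\rho<\rho^*$, let $M^*$ be the square root of the constant in that proposition, and set $\omega:=\min\{1,\rho/(2M^*)\}$. Suppose that $e(\cdot,t_0)\in\mathscr E_o(\omega)$. As long as $\int_{t_0}^t|\eta|ds\le1$, the desired estimate holds, and it gives $\int_{t_0}^t|\eta|ds\le\sqrt2M^*\omega/\rho<1$. By continuity, the estimate holds at all times.

Conversely, suppose that the origin is locally exponentially stable with rate $\rho$. Let $\varphi\in D(\mathcal A)$ be real and smooth, fix $t>0$, and start the observer with $e(\cdot,t_0)=\varepsilon\varphi$. For small $\varepsilon$ we have $\int_{t_0}^\infty|\eta|ds\le1$. Proposition~\ref{prop:key}, applied with any exponent below $\rho^*$, then gives $\int_{t_0}^{t_0+t}|e_{xx}|_{L^2}^2ds\le C\varepsilon^2$, with $C$ independent of $t_0$ and $\varepsilon$. By Duhamel's formula, \eqref{eq:fg}, and the bound $\Gamma\le2|z_{xx}|_{L^2}+|e_{xx}|_{L^2}$,
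\[
|e(\cdot,t_0+t)-\varepsilon S(t)\varphi|_{L^2}\le C\varepsilon\bigg(\varepsilon+\Big(\int_{t_0}^\infty|z_{xx}|_{L^2}^2ds\Big)^{1/2}\bigg).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ and $t_0\to+\infty$, we obtain $|S(t)\varphi|_{L^2}\le M^*|\varphi|_{H^1}\exp(-\rho t)$. Applied to the real and imaginary parts of each eigenfunction of $\mathcal A$, this gives $\rho\le\rho^*$.

Statements (i) and (ii) now follow from Lemmas~\ref{lem:margin} and~\ref{lem:high}.
\end{proof}

\begin{remark}
By Remark~\ref{rem:compare}, the hypotheses of \cite[Theorem 1]{BM1} confine $r$ to the interval $(0.64,1.36)$, and to smaller intervals around $1$ as $\sigma$ grows. The exact range that works for all $\sigma$ is $(0,r^*]$.

A globally convergent design needs no information on $\alpha$ beyond the copy of the plant: take $\sigma=\lambda^*a$. If also $a\ge\alpha(\bar z)/2$, then Lemma~\ref{lem:margin} gives $\rho^*>5.75\,\alpha(\bar z)$, and $\rho^*=\lambda^*\alpha(\bar z)$ when $a=\alpha(\bar z)$. The $L^1$ rate guaranteed in \cite{BM2} is below $2.47\inf\alpha$. On the other hand, the overshoot constants in \cite{BM1,BM2} and the radius in \cite{BM1} are explicit, whereas we have not computed $M^*$ or the radius in Theorem~\ref{th:local}.
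\end{remark}

\section{Example}

We apply the theorems to the plasma model simulated in \cite[Section 6]{BM1}:
\[
\alpha(z)=(z^2+10^{-3})^{5/4},\qquad z_o(x)=5+0.3\cos(\pi x).
\]
Here $\bar z=5$ and $d\approx55.9$. On the range of $z_o$, the diffusivity varies between about $47.9$ and $64.7$, so $\bar\delta>0.14a$ for every $a$. By Remark~\ref{rem:compare}, Theorem~\ref{th:global} applies to all gains admitted in \cite{BM1} for this model.

For $(\sigma,a)=(27,56)$, the radius reported in \cite{BM1} is about $0.244$, although convergence was observed from initial errors a hundred times larger. Since $\lambda\approx0.48$, every compatible initial error does decay exponentially in $H^1$.

The largest convergence rate reported in \cite{BM1} occurs at $(\sigma,a)\approx(53,56)$, and the corresponding exponent in \eqref{eq:est} is at most $\sigma$. With $a=56$, Theorem~\ref{th:global} allows $\sigma=644$, and Lemma~\ref{lem:margin} then gives $\rho^*>321$. With $a=d$ and $\sigma=\lambda^*d$, we get $\rho^*\approx643$.

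A loss of convergence near $\sigma=5000$ was seen in \cite{BM1} on a coarse mesh, and it disappeared after refinement. For $a=56$ we have $r<1$, so Theorem~\ref{th:local} shows that the continuous system is locally exponentially stable for every $\sigma$. By contrast, the failure seen for $(\sigma,a)=(26.9,0.05)$ persisted after refinement. These gains give $\lambda=538$ and $r\approx1118$, which exceed both thresholds.

\section{Conclusion and Research Perspectives}

For the unforced quasilinear heat equation with insulated ends, the backstepping observer converges from every compatible initial error, for every positive $\mathscr C^2$ diffusivity, exactly when $\sigma/a\le\lambda^*$. Its optimal local rate is determined by the scalar equation \eqref{eq:char}, and it is locally exponentially stable for all $\sigma$ exactly when $\alpha(\bar z)\le r^*a$.

Some questions are left open. Our proofs use the finite variation of the output and the convergence of the state to its mean, so they do not cover persistently forced plants or measurement noise. Theorem~\ref{th:sharp} concerns the worst diffusivity, and a given $\alpha$ may allow global convergence for larger gains than \eqref{eq:cond} guarantees. Finally, the functional $N$ is specific to one space dimension, and a different argument would be needed on higher-dimensional domains.

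\end{document}
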